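\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hP}{\widehat P}
\newcommand{\hV}{\widehat V}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hy}{\widehat y}
\newcommand{\DIFF}{\widehat P^{\mathrm{DIFF}}}

\title{Exact inference under Poisson sampling for a randomized penalized
logistic regression estimator, with or without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual variance formula for a logistic model-assisted estimator of a
proportion can be far too small when there are many auxiliary variables.
Without a penalty, it is zero for a separated sample. A modified fit, based on
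random logistic thresholds, is shown to make the usual formulas exact. Under
Poisson sampling, with a lasso or ridge penalty fixed in advance, one convex fit
to the whole sample gives a design-unbiased estimator, a design-unbiased
variance estimator and a finite-sample confidence interval. This holds for every
finite population and any number $d$ of auxiliary variables. For equal inclusion
probabilities and expected sample size $n$, the variance is at most $\mathcal
L/n+(d+1)/n^2$, where $\mathcal L$ is the smallest penalized logistic loss per
population unit. For separable populations and no penalty, this is
asymptotically within a factor of two of the minimax risk when $d\to\infty$ and
$d=o(n)$. Averaging over a growing number of draws of the thresholds preserves
the exact results. It also attains the Godambe--Joshi bound under a logistic
model with arbitrary auxiliary data, $d=o(n)$ and a negligible penalty. Tail
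bounds and an efficiency result are given for simple random sampling as well.
\end{abstract}

\section{Introduction}

Forest inventories estimate proportions, such as the share of a county that is
forested, from a few field plots and many remotely sensed variables. The
logistic generalized regression estimator (LGREG) of \citet{leh98} combines the
two sources. \citet{whi26} add a lasso or ridge penalty, which gives the PLGREG.
They prove that it is asymptotically equivalent to a difference estimator when
the number of variables is fixed and the penalty is small.

Their numerical work shows that uncertainty is hard to measure outside this
setting. With 200 sampled units and 20 variables, the closed-form variance
estimator has relative bias as severe as $-76\%$ for the LGREG and $-48\%$ for
the lasso. In a county with 30 plots, the closed-form standard error of the
LGREG is 0.000. This is the value produced when a hyperplane separates the
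sample. The authors turn to the bootstrap, with support from simulations.

The difficulty is that the same units fit the model and measure its errors. One
response is to restrict the working models so that the reuse is asymptotically
negligible \citep{sin26}. Another is to study its effect on variance estimation
in high dimensions, as \citet{bou26} do for the linear GREG. A third is to split
the sample. Subsampling \citep{san21} and cross-fitting \citep{an26} give exact
unbiasedness, and cross-fitting gives equivalence to a difference estimator when
the predictions converge. Predicting each unit from its predecessors, in the
tradition of \citet{raj56}, makes martingale methods available.

We show that, for a binary study variable, exact inference is possible from a
fit to the whole sample. Give each unit a random logistic threshold and predict
one when its linear predictor exceeds that threshold. Fit the coefficients by
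minimizing the amounts by which sampled units fall on the wrong side, and count
ties as errors. The expectation of this criterion is the usual penalized
negative log-likelihood. Under Poisson sampling and with a fixed penalty, we
prove the following.
\begin{enumerate}
\item The standard point and variance estimators are exactly unbiased and
satisfy a Bernstein inequality. No condition on the population or the dimension
is needed.
\item With equal inclusion probabilities, the variance is at most $\mathcal
L/n+(d+1)/n^2$, again without conditions. On separable populations the
unpenalized version has the minimax rate $\sqrt d/n$ for $d=o(n)$. The LGREG can
have error of order $d/n$ there, and its bootstrap interval can have coverage
tending to zero.
\item An average over thresholds is equivalent to a difference estimator whenever
the fitted probabilities converge, at any rate. Under the conditions of
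Section~\ref{sec:prop}, this permits $d=o(n)$, and $\log d=o(n)$ for the lasso.
\end{enumerate}
Remark 1 of \citet{whi26} anticipates a theory in which $d$ grows more slowly
than the population. The third result supplies one for the modified estimator.

The proofs use an idea with a long history: the solution of a convex program is
unaffected by inactive constraints. It underlies the sampling lemma of
\citet{gar01} and the hypercube partitions of \citet{bri11}. It also underlies
the risk bounds of \citet{cam21} for programs with relaxed constraints,
including support vector machines. For Poisson processes, the related notion of
a stopping set yields likelihood ratio identities \citep{zuy99} and unbiased
estimators of volumes and integrals with exact variance formulas
\citep{bal16,las25}. Our Lemma~\ref{lem:prod} is a finite population identity of
this kind. The representation of logistic loss as an expected perturbed
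piecewise linear loss is also known; see \citet{ber20}. What is new is their
combination and its consequences for survey estimation. For a support vector
machine, the units that affect the fit are those that violate the margin, and
these need not be prediction errors. With random thresholds, only prediction
errors affect the fit.

Section~\ref{sec:est} defines the estimator and Section~\ref{sec:prop} states
its properties. Section~\ref{sec:sep} treats separation and
Section~\ref{sec:srs} treats simple random sampling. Proofs are in Appendices
\ref{app:A} and \ref{app:B}.

\section{Logistic generalized regression estimators}\label{sec:est}

Let $U=\{1,\dots,N\}$ and $y_i\in\{0,1\}$. The target is
$P_y=N^{-1}\sum_{i\in U}y_i$. The vectors $x_i=(1,x_{1i},\dots,x_{di})^T$ are
known throughout $U$. Except in Section~\ref{sec:srs}, $s$ is a Poisson sample:
the inclusion indicators $I_i$ are independent with known means $\pi_i>0$. Write
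\[
\xi_i=\frac{I_i}{\pi_i}-1,\qquad \rho_i=\frac1{\pi_i}-1,\qquad
\pi_*=\min_i\pi_i,\qquad n_*=N\pi_* .
\]
If all $\pi_i$ equal $f$, then $n_*$ is the expected sample size $n=Nf$. For a
vector of predictions $p$, define
\begin{equation}\label{eq:diff}
\DIFF(p)=\frac1N\Big(\sum_{i\in U}p_i+\sum_{i\in s}\frac{y_i-p_i}{\pi_i}\Big),
\qquad
\hV(p)=\frac1{N^2}\sum_{i\in s}\frac{1-\pi_i}{\pi_i^2}(y_i-p_i)^2 .
\end{equation}

\subsection{The penalized estimator}

Let $\mu(t)=e^t/(1+e^t)$ and $\sigma_i=2y_i-1$. The population negative
log-likelihood and the penalty are
\[
L_N(\beta)=-\sum_{i\in U}\log\mu(\sigma_ix_i^T\beta),\qquad
J(\beta)=\lambda\sum_{j=1}^d|\beta_j|^\gamma,
\]
where $\lambda\ge0$ and $\gamma\in\{1,2\}$. The PLGREG minimizes the sum of $J$
and the Horvitz--Thompson estimator of $L_N$. It then inserts the fitted
probabilities into \eqref{eq:diff}.

\subsection{The thresholded estimator}

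Independently of $s$, draw independent thresholds $\varepsilon_i$, $i\in U$,
with distribution function $\mu$. For $A\subseteq U$, put
\[
r_i(\beta)=\sigma_i(\varepsilon_i-x_i^T\beta),\qquad
F_A(\beta)=\sum_{i\in A}\frac{r_i(\beta)_+}{\pi_i}+J(\beta),
\]
where $t_+=\max(t,0)$. The logistic law is symmetric and
\begin{equation}\label{eq:mean}
E(\varepsilon_i-t)_+=\log(1+e^{-t})=-\log\mu(t).
\end{equation}
The mean of $F_s$ over the thresholds is therefore the PLGREG criterion.

The function $F_A$ is convex, nonnegative and piecewise linear or quadratic on
finitely many polyhedra, so it attains its minimum. Let $\beta(A)$ be its
minimizer of smallest Euclidean norm, and let $\hb=\beta(s)$. It exists whether
or not the sample is separated, and can be found by linear and quadratic
programming. Define
\[
\hy_i=\begin{cases}
1,&x_i^T\hb>\varepsilon_i,\\
0,&x_i^T\hb<\varepsilon_i,\\
1-y_i,&x_i^T\hb=\varepsilon_i.
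\end{cases}
\]
Almost surely, ties occur only at sampled units, so every $\hy_i$ can be
computed. Let $\df$ be the number of ties. Almost surely it is at most the
number of nonzero entries of $\hb$, and hence at most $d+1$
(Lemma~\ref{lem:cell}).

The \emph{thresholded estimator} and its variance estimator are
$\hP=\DIFF(\hy)$ and $\hV=\hV(\hy)$. With equal probabilities,
\begin{equation}\label{eq:count}
\hV=\frac{(1-f)K}{n^2},\qquad K=\#\{i\in s:r_i(\hb)>0\}+\df .
\end{equation}
Thus each tie adds one to the count of misclassified units.

Random predictions add noise, which averaging removes. Repeat the construction
on the same sample with $M$ independent sets of thresholds, and set
\[
\hP_M=\frac1M\sum_{m=1}^M\hP^{(m)},\qquad
\overline V_M=\frac1M\sum_{m=1}^M\hV^{(m)},\qquad
\hV_M=\overline V_M-\frac1M\sum_{m=1}^M(\hP^{(m)}-\hP_M)^2 .
\]
The last formula is the usual correction for Rao--Blackwellization; compare
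\citet{san21}. It can be negative when $M>1$.

\section{Properties of the thresholded estimator}\label{sec:prop}

We write $E_p$, $\Var_p$ and $\Pr_p$ for operations under the design with the
thresholds held fixed. The symbols $E$ and $\Pr$ also average over the
thresholds.

\emph{Remark 1.} The penalty parameter may depend on the auxiliary data and the
design, but not on the sample. If it is chosen from a fixed grid of $G$ values,
for instance by cross-validation, Corollary~\ref{cor:ci} remains valid with
$\alpha/G$ in place of $\alpha$. Unbiasedness is not claimed in that case.

\emph{Remark 2.} Theorems~\ref{thm:exact}, \ref{thm:var} and \ref{thm:oracle}
involve no model and no conditions on sparsity, eigenvalues or leverage. They
allow $d>N$.

\subsection{Finite-sample results}

\begin{theorem}\label{thm:exact}
Under Poisson sampling, for every population, every $M\ge1$ and almost all
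values of the thresholds,
\[
E_p(\hP_M)=P_y,\qquad E_p(\hV_M)=\Var_p(\hP_M).
\]
Moreover, for all $v,t>0$,
\begin{equation}\label{eq:tail}
\Pr\nolimits_p\big(|\hP_M-P_y|\ge\sqrt{2vt}+t/n_*,\ \ \overline V_M\le v\big)
\le2e^{-t}.
\end{equation}
\end{theorem}

The thresholds can therefore be drawn once, before sampling, and treated as
part of the frame. Summing \eqref{eq:tail} over $v=2^jv_0$ gives an interval.

\begin{corollary}\label{cor:ci}
Fix $v_0>0$ and $\alpha\in(0,1)$. Let $j$ be the least nonnegative integer with
$\overline V_M\le2^jv_0$, and let $t_j=\log\{2(j+1)(j+2)/\alpha\}$. Under
Poisson sampling, the interval
\[
\hP_M\pm\Big(\sqrt{2^{j+1}v_0t_j}+t_j/n_*\Big)
\]
covers $P_y$ with probability at least $1-\alpha$ for every population.
\end{corollary}

The next result bounds the variance by the best fit available in the population
plus a cost of fitting.

\begin{theorem}\label{thm:var}
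Let $\mathcal L=N^{-1}\inf_\beta\{L_N(\beta)+J(\beta)\}$. Under Poisson
sampling, for every population and every $M\ge1$,
\[
E(\hP_M-P_y)^2\le(1-\pi_*)\Big\{\frac{\mathcal L}{n_*}+\frac{E(\df)}{n_*^2}\Big\}.
\]
\end{theorem}

For the lasso, $\df$ is at most one more than the number of selected variables.
Variables that are not selected do not enter the second term. The first term is
small when a logistic model with a small penalty fits well.

\begin{theorem}\label{thm:oracle}
For a fixed vector $p\in[0,1]^N$, let
\[
\Delta(p)=\frac1{N^2}\sum_{i\in U}\rho_i\,
E\big|\mu\{x_i^T\beta(s\setminus\{i\})\}-p_i\big| .
\]
Under Poisson sampling, for every population and every $M\ge1$,
\[
\big[E\{\hP_M-\DIFF(p)\}^2\big]^{1/2}\le\Delta(p)^{1/2}+(4Mn_*)^{-1/2},
\]
and $n_*\Delta(p)\le N^{-1}\sum_{i\in U}E|\mu(x_i^T\hb)-p_i|$.
\end{theorem}

\subsection{Asymptotic results}

Consider a sequence of populations and designs with $n_*\to\infty$. The
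dimension and the penalty may vary along it. Let $\mathcal
C=\{\beta:L_N(\beta)+J(\beta)\le N\}$. We use any one of the following
assumptions.
\begin{enumerate}
\item[(A1)] $R^2(d+1)/n_*\to0$, where $R^2=\sup_{\beta\in\mathcal
C}N^{-1}\sum_{i\in U}(x_i^T\beta)^2$.
\item[(A2)] $\gamma=1$, all $|x_{ji}|\le1$, $P_y$ is bounded away from 0 and 1,
and $(1+N/\lambda)^2\log(2d+2)/n_*\to0$.
\item[(A3)] The $y_i$ are independent Bernoulli variables with means
$\mu(x_i^T\beta^\circ)$, independent of $s$ and the thresholds. Also
$J(\beta^\circ)=o(N)$ and $E(\df)=o(n_*)$.
\end{enumerate}
Assumptions (A1) and (A2) are purely design-based. Under them, put
$p_i=\mu(x_i^T\beta_N)$, where $\beta_N$ minimizes $L_N+J$. Under (A3), put
$p_i=\mu(x_i^T\beta^\circ)$, and let $E$ and $\Pr$ include the model. When
$\lambda=0$ and $d=o(n_*)$, the two rate conditions in (A3) hold for all
auxiliary data and all $\beta^\circ$, however large.

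\begin{theorem}\label{thm:eff}
Assume Poisson sampling, $n_*\to\infty$, $M\to\infty$ and one of (A1)--(A3). Let
$v_N=E\{\DIFF(p)-P_y\}^2$. Then
\[
E\{\hP_M-\DIFF(p)\}^2=o(n_*^{-1}),\qquad \hV_M=v_N+o_P(n_*^{-1}).
\]
If also $\liminf n_*v_N>0$, then $\hV_M^{-1/2}(\hP_M-P_y)\overset D\to N(0,1)$.
\end{theorem}

Under (A3), $v_N=N^{-2}\sum_i\rho_ip_i(1-p_i)$. This is the lower bound of
\citet{god65} on the anticipated variance of a design-unbiased estimator, so
$\hP_M$ attains it up to $o(n_*^{-1})$. A single draw has anticipated variance
$2v_N+o(n_*^{-1})$. Corollary~\ref{cor:ci} uses the single-draw variance and is
therefore conservative in this setting.

For a single draw, normality does not require the fitted probabilities to
converge. It is enough that $\hV$ stabilizes at one of two natural scales.

\begin{theorem}\label{thm:clt}
Assume Poisson sampling and $\hV/u_N\to1$ in probability for constants $u_N$.
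Suppose that, for some $c>0$, either
\begin{enumerate}
\item[(i)] $n_*\to\infty$ and $u_N\ge c/n_*$; or
\item[(ii)] $\lambda=0$, $U$ is separable as defined in Section~\ref{sec:sep},
$d\to\infty$ and $u_N\ge cd/n_*^2$.
\end{enumerate}
Then $\hV^{-1/2}(\hP-P_y)\overset D\to N(0,1)$.
\end{theorem}

\section{Separated samples}\label{sec:sep}

Call $A\subseteq U$ \emph{separable} if some $\beta$ has $\sigma_ix_i^T\beta>0$
for all $i\in A$. In this section sampling is Poisson with $\pi_i=f<1$, and the
thresholded estimator uses $\lambda=0$.

If $s$ is separable, a large multiple of a separating vector has $F_s=0$. Hence
$K=\df\le d+1$ in \eqref{eq:count}. If $U$ is separable, then $\mathcal L=0$.
Corollary~\ref{cor:ci} and Theorem~\ref{thm:var} give the following.

\begin{corollary}\label{cor:sep}
With $v_0=(d+1)/n^2$, the interval of Corollary~\ref{cor:ci} is valid for every
population. On every separable sample its half-width is
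\[
n^{-1}\big\{\sqrt{2(d+1)\log(4/\alpha)}+\log(4/\alpha)\big\}.
\]
If $U$ is separable, then $E(\hP_M-P_y)^2\le(1-f)(d+1)/n^2$.
\end{corollary}

The analyst need not know whether separation is a feature of the population or
an accident of the sample. The variance bound is close to the best possible.

\begin{theorem}\label{thm:lower}
Let $d$ divide $N$ and let $n/d\to\infty$. There are auxiliary data with $d$
variables such that every estimator $\widetilde P$, biased or not, satisfies
\[
\max_{y:\ U\text{ separable}}E(\widetilde P-P_y)^2\ge\{1-o(1)\}\frac{(1-f)d}{2n^2}.
\]
\end{theorem}

The maximum likelihood estimate does not exist for a separable sample. We
therefore define the LGREG there as the limit of the PLGREG as
$\lambda\downarrow0$. Its bootstrap draws $|s|$ units with replacement and keeps
their weights. A resample with only one value of $y$ returns that value.

\begin{theorem}\label{thm:fail}
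Let $1/f\ge2$ be an integer, $d\to\infty$ and $d/n\to0$. For either penalty,
there are separable populations on which the following hold with probability
tending to one. The LGREG is smaller than $P_y$ by at least $d/(5n)$, its
closed-form standard error is zero, and its bootstrap standard error is at most
$\sqrt d/n$. Normal intervals based on either standard error have coverage
tending to zero.
\end{theorem}

\section{Application to simple random sampling}\label{sec:srs}

\citet{whi26} approximate the inventory design by simple random sampling without
replacement. For such a sample of size $n<N$, compute the estimator with
$\pi_i=f=n/N$. It need not be exactly unbiased, but the tail bound carries over
with a computable factor. Put
\[
B(j;m)=\binom mjf^j(1-f)^{m-j},\qquad
\kappa(k)=\frac{\max_{m\ge n-k}B(n-k;m)}{B(n;N)} .
\]
By Stirling's formula, $\kappa(k)\sim(1-k/n)^{-1/2}$ if $n-k\to\infty$ and $f$
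is bounded away from one.

\begin{theorem}\label{thm:srs}
Under simple random sampling without replacement, the following hold.
\begin{enumerate}
\item[(i)] For every population, every $M\ge1$, $1\le k\le n$ and $t>0$,
\[
\Pr\Big(n|\hP_M-P_y|\ge\sqrt{2(1-f)kt}+t,\ \ \max_mK^{(m)}\le k\Big)
\le2\kappa(k)e^{-t}.
\]
\item[(ii)] If $U$ is separable, $\lambda=0$ and $d+1\le n$, then
\[
E(\hP_M-P_y)^2\le\kappa(d+1)\,\frac{(1-f)(d+1)}{n^2}.
\]
\item[(iii)] If $n\to\infty$, $f$ is bounded away from one, and one of (A1)--(A3)
holds for the Poisson design with $\pi_i=f$, then for every $\eta>0$,
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\Pr\{\sqrt n\,|\hP_M-\DIFF(p)|>\eta\}=0 .
\]
\end{enumerate}
\end{theorem}

A union bound over a grid of values of $k$ turns (i) into a confidence interval,
as in Corollary~\ref{cor:ci}.

\section{Conclusion}

Under Poisson sampling, the effect of fitting a penalized logistic model can be
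accounted for exactly by using random thresholds and counting ties as errors.
The same construction covers many auxiliary variables, strong signals and
separated samples. The results concern this modified estimator, and they do not
justify the closed-form variance of the original PLGREG. We have not treated
systematic or clustered designs, or exact unbiasedness with a cross-validated
penalty. We report no simulations, so the number of draws needed in practice
remains to be studied.

\appendix

\section{Appendix: proofs for Section~\ref{sec:prop}}\label{app:A}

The minimum-norm minimizer of a convex function $F$ is the point at which the
pair $(F(\beta),\|\beta\|^2)$ is lexicographically smallest. If $\beta'$ has a
smaller pair than $\beta$, then by convexity so does every point of the segment
$(\beta,\beta']$. This gives a \emph{locality principle}: if two convex functions
agree near $\beta$, and $\beta$ is the minimum-norm minimizer of one, then it is
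the minimum-norm minimizer of the other.

Put $W(A)=\{i\in U:r_i(\beta(A))\ge0\}$ and $Z_i=\one\{i\in W(s)\}$. The
definition of $\hy_i$ gives
\begin{equation}\label{eq:rep}
y_i-\hy_i=\sigma_iZ_i,\qquad
\hP-P_y=\frac1N\sum_{i\in U}\xi_i\sigma_iZ_i,\qquad
\hV=\frac1{N^2}\sum_{i\in U}\frac{I_i}{\pi_i}\rho_iZ_i .
\end{equation}

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(i)] The sets $C(A)=\{A'\subseteq U:A'\cap W(A)=A\cap W(A)\}$, called
cells, partition the subsets of $U$. Both $\beta(\cdot)$ and $W(\cdot)$ are
constant on each cell.
\item[(ii)] $Z_i$ does not depend on $I_i$.
\item[(iii)] For almost all thresholds and all $s$, no unit outside $s$ is tied,
$\df$ is at most the number of nonzero entries of $\hb$, and
$\hy_i=\one\{x_i^T\beta(s\setminus\{i\})>\varepsilon_i\}$ for all $i\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $A'\in C(A)$, then $F_{A'}$ and $F_A$ differ only in terms with $i\notin
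W(A)$. These terms vanish near $\beta(A)$. By locality $\beta(A')=\beta(A)$, so
$W(A')=W(A)$ and $C(A')=C(A)$.

(ii) Let $A$ and $A'$ differ only in unit $i$. If $i\notin W(A)$, then $A'\in
C(A)$, so $i\notin W(A')$. The converse follows by symmetry.

(iii) For $i\notin A$, the threshold $\varepsilon_i$ is continuously distributed
and independent of $\beta(A)$. Almost surely, then, $r_i(\beta(A))\ne0$ for all
such pairs. With (ii), this gives the first and last claims. Next let $T$ be a
set of units and $S$ a set of coordinates with $|T|>|S|$. Almost surely
$(\varepsilon_i)_{i\in T}$ is outside the column span of the corresponding
submatrix of the auxiliary data. There are finitely many such pairs, so no
vector supported on $S$ has more than $|S|$ ties.
\end{proof}

\begin{lemma}\label{lem:prod}
Fix the thresholds. For any functions $c_i:\{0,1\}\to\mathbb R$,
\begin{equation}\label{eq:prod}
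E_p\prod_{i\in U}\{1+\xi_ic_i(Z_i)\}=1 .
\end{equation}
The variables $\xi_ic_i(Z_i)$ have mean zero, are uncorrelated, and have
variances $\rho_iE_p\{c_i(Z_i)^2\}$.
\end{lemma}

\begin{proof}
Let $\pi_i'=\pi_i+(1-\pi_i)c_i(1)$, which need not lie in $[0,1]$. Then
\[
\pi_i\{1+\rho_ic_i(1)\}=\pi_i',\qquad(1-\pi_i)\{1-c_i(1)\}=1-\pi_i'.
\]
Consider a cell $C=\{A:A\cap W=H\}$. Given $s\in C$, the indicators outside $W$
keep their independent Bernoulli laws, and their factors $1+\xi_ic_i(0)$ have
mean one. The contribution of $C$ to the left side of \eqref{eq:prod} is thus
\[
\prod_{i\in H}\pi_i'\prod_{i\in W\setminus H}(1-\pi_i')
=\sum_{A\in C}\prod_{i\in A}\pi_i'\prod_{i\in U\setminus A}(1-\pi_i').
\]
The cells form a partition, so these contributions add to
$\prod_i\{\pi_i'+(1-\pi_i')\}=1$. Setting all but one, and then all but two, of
the $c_i$ to zero gives the means and covariances. The variances follow from
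Lemma~\ref{lem:cell}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:rep} and Lemmas~\ref{lem:cell} and \ref{lem:prod},
\[
E_p(\hP)=P_y,\qquad\Var_p(\hP)=N^{-2}\sum_i\rho_iE_p(Z_i)=E_p(\hV).
\]
Both claims of unbiasedness for general $M$ follow, using
\begin{equation}\label{eq:anova}
\frac1M\sum_m(\hP^{(m)}-P_y)^2=(\hP_M-P_y)^2+\frac1M\sum_m(\hP^{(m)}-\hP_M)^2 .
\end{equation}

For $|u|<\pi_i$, let $g_i(u)=\rho_iu-\log\{1+\rho_i(1-e^{-u})\}$. This equals
$\log Ee^{-u(G-\rho_i)}$, where $G$ is geometric on $\{0,1,\dots\}$ with success
probability $\pi_i$. In particular $g_i\ge0$. The variance of $G$ is
$\rho_i/\pi_i$. For $k\ge2$, its $k$-th cumulant is
\[
\sum_{j\ge1}j^{k-1}(1-\pi_i)^j\le\sum_{j\ge1}j(j+1)\cdots(j+k-2)(1-\pi_i)^j
=(k-1)!\,\frac{1-\pi_i}{\pi_i^k}.
\]
For $|\theta|<n_*$, set $\Gamma(\theta)=\sum_{i\in s}Z_ig_i(\theta\sigma_i/N)$.
Summing the cumulant series gives
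\begin{equation}\label{eq:gamma}
\Big|\Gamma(\theta)-\frac{\theta^2\hV}2\Big|\le
\frac{\theta^2\hV}2\cdot\frac{|\theta|/n_*}{1-|\theta|/n_*}.
\end{equation}
Apply \eqref{eq:prod} with $c_i(z)=1-\exp(-\theta\sigma_iz/N)$. The $i$-th factor
equals $\exp\{\theta\xi_i\sigma_iZ_i/N-I_iZ_ig_i(\theta\sigma_i/N)\}$. Hence
\begin{equation}\label{eq:exp}
E_p\exp\{\theta(\hP-P_y)-\Gamma(\theta)\}=1 .
\end{equation}
Let $\psi(\theta)=\theta^2/\{2(1-|\theta|/n_*)\}$. By \eqref{eq:gamma},
\eqref{eq:exp} and Jensen's inequality over the $M$ draws,
\begin{equation}\label{eq:mgf}
E_p\exp\{\theta(\hP_M-P_y)-\psi(\theta)\overline V_M\}\le1 .
\end{equation}
The choice $\theta=\{1/n_*+\sqrt{v/(2t)}\}^{-1}$ satisfies
$\theta(\sqrt{2vt}+t/n_*)-\psi(\theta)v=t$. Markov's inequality, applied with
$\theta$ and with $-\theta$, gives \eqref{eq:tail}.
\end{proof}

The next lemma describes how the fit depends on a single threshold. We use the
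convention $\mu(\infty)=1$.

\begin{lemma}\label{lem:one}
Let $a_i=\sigma_ix_i^T\beta(s\setminus\{i\})$. There are variables
$b_i\in[a_i,\infty]$, with $b_i$ not depending on $(I_i,\varepsilon_i)$, such
that
\begin{align}
E\sum_{i\in s}\pi_i^{-1}\one\{r_i(\hb)>0\}&=\sum_{i\in U}E\{1-\mu(b_i)\},
\label{eq:one1}\\
E(\df)&=\sum_{i\in U}\pi_iE\{\mu(b_i)-\mu(a_i)\},\label{eq:one2}\\
\sum_{i\in U}E\{-\log\mu(b_i)\}&\le L_N(\beta)+J(\beta)\quad\text{for every }\beta.
\label{eq:one3}
\end{align}
\end{lemma}

\begin{proof}
Let $G_i(\beta)=F_{s\setminus\{i\}}(\beta)-\sigma_ix_i^T\beta/\pi_i$, which does
not involve $(I_i,\varepsilon_i)$. If $G_i$ attains its minimum, let $\beta^+$
be its minimum-norm minimizer and put $b_i=\sigma_ix_i^T\beta^+$. Otherwise put
$b_i=\infty$.

Suppose $i\in s$ and write $z=\sigma_i\varepsilon_i$. Then
$F_s=\max(F_{s\setminus\{i\}},\,G_i+z/\pi_i)$, and the second branch is strictly
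larger exactly where $r_i>0$. By locality, $r_i(\hb)>0$ if and only if $\beta^+$
exists and $r_i(\beta^+)>0$. This is the event $z>b_i$, and on it $\hb=\beta^+$.
Similarly, $r_i(\hb)<0$ if and only if $z<a_i$. The two cases are disjoint for
every real $z$, so $a_i\le b_i$. Thus $r_i(\hb)_+=(z-b_i)_+$, and unit $i$ is
tied exactly when $a_i\le z\le b_i$.

Integrating over $(I_i,\varepsilon_i)$ gives \eqref{eq:one1} and
\eqref{eq:one2}. By \eqref{eq:mean}, the left side of \eqref{eq:one3} is
\[
E\sum_{i\in s}r_i(\hb)_+/\pi_i\le EF_s(\hb)\le EF_s(\beta)=L_N(\beta)+J(\beta).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By \eqref{eq:anova}, $E(\hP_M-P_y)^2\le E(\hV)$. Since
$\rho_i/N\le(1-\pi_*)/n_*$,
\[
\hV\le\frac{1-\pi_*}{n_*}\Big(\frac1N\sum_{i\in s}
\frac{\one\{r_i(\hb)>0\}}{\pi_i}+\frac{\df}{n_*}\Big).
\]
Take expectations and use \eqref{eq:one1}, the inequality $1-u\le-\log u$, and
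\eqref{eq:one3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $y_i^*=\one\{\mu(\varepsilon_i)<p_i\}$ and $\hP^*=\DIFF(y^*)$. Then
$\hP-\hP^*=N^{-1}\sum_i\xi_i(y_i^*-\hy_i)$. Given the thresholds, $y_i^*-\hy_i$
is a function of $Z_i$. Lemma~\ref{lem:prod} therefore gives
\begin{equation}\label{eq:iso}
E(\hP-\hP^*)^2=N^{-2}\sum_i\rho_i\Pr(\hy_i\ne y_i^*)=\Delta(p).
\end{equation}
The last step uses Lemma~\ref{lem:cell}(iii) and the fact that
$\mu(\varepsilon_i)$ is uniform and independent of $\beta(s\setminus\{i\})$.

Let $\hP_M^*$ be the average of $\hP^*$ over the $M$ draws. Given $s$, these
draws are independent with mean $\DIFF(p)$ and variance
\[
Q=N^{-2}\sum_i\xi_i^2p_i(1-p_i).
\]
So $E\{\hP_M^*-\DIFF(p)\}^2=E(Q)/M\le1/(4Mn_*)$. Minkowski's inequality and
\eqref{eq:iso} give the first claim. The second follows from
\[
N^2\Delta(p)=E\sum_{i\notin s}\pi_i^{-1}|\mu(x_i^T\hb)-p_i| .\qedhere
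\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We first show that $n_*\Delta(p)\to0$. The first claim then follows from
Theorem~\ref{thm:oracle}.

\emph{Step 1: assumptions (A1) and (A2).} Write $\mathcal F=L_N+J$ and
$\Omega=\sup_{\mathcal C}|F_s-\mathcal F|$. Let $\omega_i$ be independent random
signs. We use two standard inequalities \citep[Lemma 6.3 and Theorem
4.12]{led91}. Symmetrization bounds the expected absolute supremum of a centered
sum of independent terms by twice that of the sum with random signs. Contraction
removes 1-Lipschitz functions vanishing at zero, at the cost of another factor
of two. Apply both to $F_s(\beta)-F_s(0)-J(\beta)$. Since $\Var\{F_s(0)\}\le
2N^2/n_*$, we obtain
\[
E(\Omega)\le N\sqrt{2/n_*}+4E\sup_{\beta\in\mathcal C}
\Big|\sum_{i\in s}\omega_ix_i^T\beta/\pi_i\Big| .
\]
Under (A1), let $h_i$ be the diagonal entries of the projection onto the column
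span of the auxiliary data. By the Cauchy--Schwarz inequality, the last
expectation is at most
\[
R\sqrt N\Big(\sum_ih_i/\pi_i\Big)^{1/2}\le RN\sqrt{(d+1)/n_*}.
\]
Under (A2), each $\beta\in\mathcal C$ has $\sum_{j\ge1}|\beta_j|\le N/\lambda$
and
\[
N\ge L_N(\beta)\ge N\min(P_y,1-P_y)(|\beta_0|-N/\lambda).
\]
So $R_1=\sup_{\mathcal C}\|\beta\|_1=O(1+N/\lambda)$. By the maximal inequality
for sub-Gaussian variables, the expectation is at most
$R_1N\{2\log(2d+2)/n_*\}^{1/2}$. In both cases $\Omega=o_P(N)$. The bounds on
$\mathcal C$ also show that $\beta_N$ exists.

Now $\mathcal F(0)=N\log2$. If $2\Omega<N(1-\log2)$, then $F_s>F_s(0)$ wherever
$\mathcal F=N$. Convexity then forces $\hb\in\mathcal C$, and so $\mathcal
F(\hb)-\mathcal F(\beta_N)\le2\Omega$. By the optimality condition at $\beta_N$,
this difference is at least
\[
L_N(\hb)-L_N(\beta_N)-\nabla L_N(\beta_N)^T(\hb-\beta_N).
\]
This is the sum of the Kullback--Leibler divergences between Bernoulli laws with
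means $p_i$ and $\mu(x_i^T\hb)$. Pinsker's inequality gives
$N^{-1}\sum_i\{\mu(x_i^T\hb)-p_i\}^2=o_P(1)$. Bounded convergence and
Theorem~\ref{thm:oracle} give $n_*\Delta(p)\to0$.

\emph{Step 2: assumption (A3).} Put
\[
q_i=\mu(\sigma_ix_i^T\beta^\circ),\qquad\tau_i=\mu(b_i)-\mu(a_i),\qquad
\widehat p_i=\mu\{x_i^T\beta(s\setminus\{i\})\}.
\]
Average \eqref{eq:one3} at $\beta^\circ$ over the model. Using $-\log
u\ge2(1-\sqrt u)$ and $\sqrt{u+u'}\le\sqrt u+\sqrt{u'}$, we get
\[
J(\beta^\circ)\ge\sum_iE\Big\{-\log\frac{\mu(b_i)}{q_i}\Big\}
\ge2\sum_iE\Big\{1-\sqrt{\mu(a_i)/q_i}\Big\}-2\sum_iE\sqrt{\tau_i/q_i}.
\]
Since $\widehat p_i$ is independent of $y_i$,
\[
2E\Big\{1-\sqrt{\mu(a_i)/q_i}\Big\}
=2E\Big\{1-\sqrt{p_i\widehat p_i}-\sqrt{(1-p_i)(1-\widehat p_i)}\Big\}
\ge E(\widehat p_i-p_i)^2,
\]
by the comparison of Hellinger and total variation distances. Also
$E(1/q_i)=2$, so $E\sqrt{\tau_i/q_i}\le\sqrt{2E\tau_i}$. With \eqref{eq:one2},
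this yields
\[
\{n_*\Delta(p)\}^2\le\frac1N\sum_iE(\widehat p_i-p_i)^2
\le\frac{J(\beta^\circ)}N+\Big\{\frac{8E(\df)}{n_*}\Big\}^{1/2}\longrightarrow0 .
\]

\emph{Step 3: the variance estimator.} Let
$S^2=M^{-1}\sum_m(\hP^{(m)}-\hP_M)^2$. Define $\overline V_M^*$ and $S^*$ like
$\overline V_M$ and $S$, with $y^*$ in place of $\hy$. The event $\hy_i\ne
y_i^*$ is independent of $I_i$. Together with \eqref{eq:iso}, this gives
\[
E|\overline V_M-\overline V_M^*|\le\Delta(p),\qquad E(S-S^*)^2\le\Delta(p).
\]
Given $s$, the draws of $\hP^*-\DIFF(p)$ are independent and centered, with
variance $Q$. Their fourth moment is at most
$3(N^{-2}\sum_i\xi_i^2)^2=O_P(n_*^{-2})$. As $M\to\infty$, it follows that
$S^{*2}=Q+o_P(n_*^{-1})$, and so $\hV_M=\overline V_M^*-Q+o_P(n_*^{-1})$.

The difference $\overline V_M^*-Q$ is a sum of independent terms with variance
$O(n_*^{-3})$. Its mean is $v_N$, because
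$|y_i-p_i|-p_i(1-p_i)=(y_i-p_i)^2$. This proves the second claim. Finally,
$\DIFF(p)-P_y$ is a sum of independent centered terms bounded by $1/n_*$. The
theorems of Lindeberg and Slutsky give the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In both cases $n_*^2u_N\to\infty$. We check that $E\exp(t\hV/u_N)$ is bounded
for each $t>0$. In case (ii) this holds because $\hV\le(d+1)/n_*^2$. In case
(i), $n_*\hV\le\sum_{i\in s}1/(N\pi_i)$, and the moment generating function of
this sum is at most $\exp(te^{t/n_*})$.

Let $X=(\hP-P_y)/\sqrt{u_N}$, fix $t\in\mathbb R$ and put $\theta=t/\sqrt{u_N}$.
By the Cauchy--Schwarz inequality and \eqref{eq:mgf},
$Ee^{tX}\le[E\exp\{\psi(2\theta)\hV\}]^{1/2}=O(1)$. This holds for every $t$, so
$e^{tX}$ is uniformly integrable. By \eqref{eq:gamma},
$0\le\Gamma(\theta)\to t^2/2$ in probability. Identity \eqref{eq:exp} then gives
$Ee^{tX}\to e^{t^2/2}$. Hence $X\overset D\to N(0,1)$, and Slutsky's theorem
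completes the proof.
\end{proof}

\section{Appendix: proofs for Sections~\ref{sec:sep} and \ref{sec:srs}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split $U$ into $d$ groups, each with positions $1,\dots,L$, where $L=N/d$. Use
the position and $d-1$ group indicators as auxiliary variables. Draw
$T_1,\dots,T_d$ independently and uniformly from $\{0,\dots,L\}$. In group $h$,
let $y=1$ exactly at positions up to $T_h$. The population is separated by the
linear predictor $T_h+1/2-\text{position}$, and $P_y=N^{-1}\sum_hT_h$.

Given the sample, the $T_h$ are independent and uniform on the values compatible
with the data. There are $G=1+G_1+G_2$ such values in a group. Here $G_1$ counts
consecutive unsampled positions from $T_h$ downward, and $G_2$ counts them from
$T_h+1$ upward. The Bayes risk is $dN^{-2}E(G^2-1)/12$.

Given $T_h$, the counts are independent geometric variables truncated at $T_h$
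and $L-T_h$. Without truncation, each has mean $\rho=(1-f)/f$ and variance
$\rho(1+\rho)$, so
\[
E(G^2-1)=6\rho(1+\rho)=6(1-f)/f^2 .
\]
Let $k=\lfloor\sqrt{L/f}\rfloor$. Since $Lf=n/d\to\infty$, we have $fk\to\infty$
and $\Pr(k\le T_h\le L-k)\to1$. For such $T_h$, truncation matters only if an
untruncated count exceeds $k$. By lack of memory, it lowers $E(G^2)$ by at most
a constant times
\[
(1-f)^{k+1}(k+1/f)^2=o\{(1-f)/f^2\}.
\]
The Bayes risk is thus at least $\{1-o(1)\}(1-f)d/(2n^2)$, and it is a lower
bound for the maximum risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let the auxiliary variables be the indicators of $d$ disjoint classes, each of
$1/f$ units. Set $y=1$ on these classes and $y=0$ elsewhere. The population is
separable and $P_y=d/n$. With probability tending to one, the sample contains
both values of $y$, has at least $n/2$ units, and has $y=0$ on at least half of
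them.

For $\lambda>0$, a class absent from the sample receives coefficient zero. As
$\lambda\downarrow0$ the sample loss tends to zero, so all sample residuals
vanish and the intercept tends to $-\infty$. The predictions tend to one on the
$D$ observed classes and to zero elsewhere. Hence the LGREG is $D/n$, and its
closed-form variance is zero. The count $d-D$ is binomial with success
probability $(1-f)^{1/f}\ge1/4$. It exceeds $d/5$ with probability tending to
one.

A resample containing a unit with $y=0$ returns $D^*/n$, where $D^*$ counts the
classes in the resample. The indicators that the classes appear are negatively
correlated, so the bootstrap variance of $D^*$ is at most $d/4$. The other
resamples have probability at most $2^{-n/2}$. The bootstrap standard error is
therefore at most $\sqrt d/(2n)+2^{-n/4}$, which is eventually below $\sqrt
d/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srs}]
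Write $\Pr_0$ and $E_0$ for Poisson sampling with $\pi_i=f$. Simple random
sampling is this design conditioned on $|s|=n$. Fix the thresholds. For a cell
$C=\{A:A\cap W=H\}$, on which $K=|H|\le n$,
\[
\Pr(C)=\Pr\nolimits_0(C)\,\frac{B(n-K;N-|W|)}{B(n;N)}\le\kappa(K)\Pr\nolimits_0(C).
\]
Note that $fB(j;m)$ is the probability that success number $j+1$ occurs at trial
$m+1$. Adding an independent waiting time cannot increase the largest point
probability, so $\kappa$ is nondecreasing. By \eqref{eq:rep}, $\hP$ and $K$ are
constant on cells. Thus, for every $g\ge0$,
\begin{equation}\label{eq:transfer}
E[g(\hP)\one\{K\le k\}]\le\kappa(k)E_0[g(\hP)\one\{K\le k\}].
\end{equation}

(i) Put $v=(1-f)k/n^2$. Jensen's inequality, \eqref{eq:transfer} and
\eqref{eq:mgf} give
\[
E\big[e^{\theta(\hP_M-P_y)}\one\{\max_mK^{(m)}\le k\}\big]
\le\kappa(k)e^{\psi(\theta)v}.
\]
Choose $\theta$ as in the proof of Theorem~\ref{thm:exact}.

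(ii) Here $K\le d+1$ for every sample. Use \eqref{eq:transfer} with
$g(u)=(u-P_y)^2$, then Corollary~\ref{cor:sep} and \eqref{eq:anova}.

(iii) Consider one draw, and let $W^*=\{i:y_i^*\ne y_i\}$. Its size is a sum of
independent indicators with mean $E\sum_i|y_i-p_i|$. This mean is at most
$L_N(\beta_N)\le N\log2$ under (A1) or (A2), and at most $N/2$ under (A3). The
proof of Theorem~\ref{thm:eff} gives $n\Delta(p)\to0$. By \eqref{eq:iso},
$E_0|W(s)\setminus W^*|=o(N)$ as well. So, for any $\eta>0$, the event
\[
\mathcal A=\big\{\sqrt n\,|\hP-\hP^*|\le\eta,\ \ |W(s)\cup W^*|\le3N/4\big\}
\]
has $\Pr_0(\mathcal A)\to1$.

Refine the cells by also fixing $s\cap W^*$. Given $y$ and the thresholds,
$\mathcal A$ is a union of refined cells, each leaving at least $N/4$ units
free. On such a cell, $|s|$ is a constant plus a binomial variable with at least
$N/4$ trials. Fourier inversion gives
\[
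\max_j|B(j+1;m)-B(j;m)|=O[\{mf(1-f)\}^{-1}].
\]
Hence the function
\[
h(j)=\Pr\nolimits_0(\mathcal A^c,\,|s|=j)=B(j;N)-\Pr\nolimits_0(\mathcal A,\,|s|=j)
\]
has increments at most $c/n$ in absolute value, for a constant $c$. It follows
that $h(n+j)\ge h(n)/2$ for $0\le j\le nh(n)/(2c)$, and therefore
\[
\frac{nh(n)^2}{4c}\le\sum_jh(j)=\Pr\nolimits_0(\mathcal A^c)\longrightarrow0 .
\]
Since $B(n;N)$ is of order $n^{-1/2}$, we get $\Pr(\mathcal
A^c)=h(n)/B(n;N)\to0$. Thus $\hP_M-\hP_M^*=o_P(n^{-1/2})$ for each fixed $M$.
Finally, given $s$, the difference $\hP_M^*-\DIFF(p)$ has mean zero and variance
$Q/M\le1/(4nM)$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
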